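\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\e}{\varepsilon}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pairs}{\mathcal{P}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\snorm}[1]{\Vert #1 \Vert}
\newcommand{\inorm}[1]{\Vert #1 \Vert_\infty}

\title{A Reproducing Kernel Hilbert Space Can Contain all Continuous Functions up to a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On every compact polyhedron we construct a reproducing kernel Hilbert space of continuous
functions that contains each real continuous function after a suitable homeomorphic change of
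variables. For cubes, we also show that this is impossible for pairs of functions, for
bi-H\"older changes of variables, and for continuous kernels.
\end{abstract}

\vspace*{2ex}

For a compact metric space $X$, let $C(X)$ be the space of real continuous functions on $X$ with
the supremum norm. If $X$ is uncountable, then by a theorem of Steinwart \cite{Steinwart20} no
reproducing kernel Hilbert space (RKHS) $H$, see \cite{Aronszajn50} and \cite[Ch.~4]{StCh08},
contains $C(X)$. Obstructions for many smaller spaces can be found in \cite{ScSt23}. In
applications, however, a kernel $k$ is often combined with a warping of its inputs, that is, it is
replaced by $k(\psi(\cdot),\psi(\cdot))$ for a homeomorphism $\psi$ adapted to the target
function, see e.g.~\cite{SnSwZeAd14,KeBr26}. We therefore ask whether the warpings of a single
kernel can reach all of $C(X)$. In other words, is there one RKHS $H$ such that every $f\in C(X)$
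satisfies $f\circ\varphi\in H$ for some homeomorphism $\varphi:X\to X$?

The closest results we know concern particular spaces on the circle, see \cite{KoOl23} for a
survey, and they suggest a negative answer. By a refinement of the Bohr--P\'al theorem, see
\cite{Saakyan79,Lebedev15}, a change of variables brings every real continuous function into the
Sobolev space $W_2^{1/2}$, which just fails to be an RKHS. By Olevski\u{\i}'s theorem
\cite{Olevskii81}, the same statement is false for the Wiener algebra, and hence for all the RKHSs
$W_2^s$ with $s>1/2$. Nevertheless, the answer is positive, and it is so in all dimensions. Recall
that a compact polyhedron is a space homeomorphic to a finite simplicial complex. Examples are
$[0,1]^d$ and all compact smooth manifolds.

\begin{theorem}\label{main}
Let $X$ be a compact polyhedron. Then there exist an RKHS $H\subset C(X)$ with bounded kernel and
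a constant $K$ such that for every $f\in C(X)$ there is a homeomorphism $\varphi:X\to X$ with
\begin{align*}
f\circ\varphi\in H \qquad\mbox{and}\qquad \snorm{f\circ\varphi}_H\leq K\inorm f\, .
\end{align*}
In particular, $\inf_\varphi\snorm{f\circ\varphi}_H$ and $\inorm f$ agree up to constant factors.
\end{theorem}

The proof approximates $f\circ\varphi$ in stages. At each stage there are only countably many
possible corrections, and we reserve for each of them its own thin slabs, into which $\varphi$ has
to squeeze it. Since no point lies in the slabs of more than $d$ corrections of one stage, all of
them fit into one RKHS. The idea of pushing oscillations into small sets goes back to Saakyan
\cite{Saakyan79} and Kahane and Katznelson \cite{KaKa83}, and nested product grids were used for
Fourier multipliers by Lebedev and Olevski\u{\i} \cite{LeOl18}. The main additional task here is to
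reproduce the previous approximation outside the slabs exactly, while ensuring that the changes of
variables converge to a homeomorphism.

\begin{proof}
It suffices to treat $X=[0,1]^d$ with homeomorphisms that map every closed face of the cube onto
itself. Indeed, if we realize a simplicial complex with the unit vectors of $\R^d$ as vertices,
then $x\mapsto x/\inorm x$ maps it homeomorphically onto a union of closed faces of the cube. We
can then extend $f$ by Tietze's theorem and restrict $H$, see \cite[p.~351]{Aronszajn50}.

Let us therefore equip $X=[0,1]^d$ with the maximum metric and fix some notation. A \emph{grid} is
a finite set $T\subset[0,1]$ containing $0$ and $1$, and its \emph{gaps} are the components of
$[0,1]\setminus T$. A \emph{$T$-face} is a product of $d$ sets, each of which is a gap or a point
of $T$. The $T$-faces partition $X$. Those of dimension $0$ and $1$ are called vertices and edges,
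and we write $\Gamma_T$ for their union. The closures of the $d$-dimensional faces are the
\emph{$T$-cells}. Let $\Aut_T$ be the group of homeomorphisms of $X$ that map every $T$-face onto
itself, and let $\M_T$ be its uniform closure in $C(X,X)$. Then $\M_T$ is closed under
composition, its elements map every $T$-cell into itself, and $T\subset S$ implies
$\M_S\subset\M_T$. Maps $p:[0,1]\to[0,1]$ are applied to points of $X$ coordinatewise. If $p$ is
continuous, nondecreasing, and fixes the points of $T$, then $p\in\M_T$, since
$(1-s)p+s\id\in\Aut_T$ for $0<s\leq 1$. Finally, $\D$ denotes the set of dyadic rationals in
$(0,1)$, and $\e_n:=2^{-n-5}$ for $n\geq 0$.

\medskip\noindent
\emph{Step 1: An interpolation scheme.}
Let $T$ be a grid, $y:T^d\to[0,1]$, and $a\in(0,1)$. To \emph{bisect at level $a$}, we add the
midpoints of all gaps to $T$. The vertices of the new grid are the centers of the $T$-faces $F$.
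To the center of $F$ we assign the point of $[\min_F y,\max_F y]$ that is closest to $a$, where
minimum and maximum are taken over the vertices of $F$. Each new cell contains one old vertex $v$,
and its vertices are centers of faces having $v$ as a vertex. Hence the values at its vertices are
all $\geq a$ if $y(v)\geq a$, and all $\leq a$ if $y(v)\leq a$.

Stage $n$ of the scheme consists of successive bisections at the levels
$\e_n,2\e_n,\dots,1-\e_n$. It divides every gap into $L_n\geq 2$ equal parts, where $L_n$ depends
only on $n$, and we denote the resulting grid by $T'$. Since new values on a closed face always
lie between old values on that face, the values at the vertices of any $T'$-cell lie in a single
interval $[i\e_n,(i+1)\e_n]$. Running the stages $n,n+1,\dots$ thus gives a function on a dense
subset of $X$ that varies by at most $\e_m$ on each cell produced by stage $m$. It extends to a
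continuous function $G=J_{n,T}\,y:X\to[0,1]$ with the following properties, all of which follow by
induction over the bisections.
\begin{enumerate}
\item[(J1)] $G=y$ on $T^d$, $G$ is monotone on every $T$-edge, and on the closure of a $T$-face
$F$ it takes values in $[\min_F y,\max_F y]$.
\item[(J2)] $\inorm{J_{n,T}\,y-J_{n,T}\,\tilde y}\leq\inorm{y-\tilde y}$.
\item[(J3)] $G$ maps every $T'$-cell into an interval $[i\e_n,(i+1)\e_n]$. Its restriction $y'$ to
$(T')^d$ takes values in $y(T^d)\cup\e_n\Z$, and $G=J_{n+1,T'}\,y'$.
\item[(J4)] Let $D$ be a cell of another grid $S$, and let $p:[0,1]\to[0,1]$ map each of the $d$
factors of $D$ affinely onto the closure of a gap of $T$ or onto a point of $T$. If
$z:S^d\to[0,1]$ equals $y\circ p$ at the vertices of $D$, then $J_{n,S}\,z=G\circ p$ on $D$.
\end{enumerate}
For (J4) note that $p$ maps each face of $D$ onto a $T$-face, with vertices going onto vertices
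and the center to the center, so that the assumptions are inherited by the halves of $D$.

\medskip\noindent
\emph{Step 2: Moving finitely many points.}
We need the following version of a standard fact. Let $O\subset X$ be relatively open, and let
$x_1,\dots,x_l$ and $b_1,\dots,b_l$ be two tuples of distinct points of $X$. Assume that for each
$j$ either $x_j=b_j$, or both points lie in the same component of $O\cap F$ for some $T$-face $F$.
Assume further that $x_j\mapsto b_j$ preserves the order on every $T$-edge. \emph{Then there is a
$\theta\in\Aut_T$ with $\theta(x_j)=b_j$ for all $j$, such that every $x\in X$ is either fixed by
$\theta$ or joined to $\theta(x)$ by a path that stays in $O$ and in the $T$-face of $x$.}

To see this, we choose smooth paths $x_j(s)$, $s\in[0,1]$, from $x_j$ to $b_j$ that are constant
or run in the respective $O\cap F$, and that are pairwise distinct at each time. On edges, linear
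interpolation does this. In higher dimensional faces we use that the tuples of distinct points of
a connected open subset of $\R^q$, $q\geq2$, form a connected open set. Now let
$V(s,x):=\sum_j\beta(x-x_j(s))\,x_j'(s)$, where $\beta$ is smooth, $\beta(0)=1$, and $\beta$ is
supported in a small ball. If this ball is small enough, then $V(s,x_j(s))=x_j'(s)$, the field $V$
vanishes on $X\setminus O$, and it is tangent to each hyperplane on which one coordinate equals a
point of $T$. The last property holds since such a hyperplane either contains a given $T$-face or
is disjoint from it. The flow of $V$ at time $1$ is the desired $\theta$.

\medskip\noindent
\emph{Step 3: Reproducing the interpolant.}
A \emph{marked refinement} of $T'$ is a grid $U\supset T'$ with $U\setminus T'\subset\Q$, together
with a choice, for each gap $(t,t')$ of $T'$, of a gap $(c,c')$ of $U$ with $t<c<c'<t'$. We write
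$U_*$ for the set consisting of $T'$ and all these $c,c'$. Moreover, $\pi:[0,1]\to[0,1]$ denotes
the map that sends $[t,c]$ to $t$, $[c',t']$ to $t'$, and is affine on $[c,c']$.

Let $h:X\to[0,1]$ be continuous, $G:=J_{n,T}(h_{|T^d})$, and $\delta>0$. \emph{We claim that there
are a marked refinement $U$ of $T'$ and a $\tau\in\M_T$ such that the following holds for every
$U$-cell $D$ and the $T$-cell $C\supset D$:}
\begin{enumerate}
\item[(a)] $h\circ\tau=G\circ\pi$ on $U_*^d$.
\item[(b)] $\diam\tau(D)\leq\delta$ or $\tau(D)\subset\Gamma_T$.
\item[(c)] Any two points of $\tau(D)$ are joined by a concatenation of five paths in $C$, each of
which has diameter at most $\delta$ or misses $h^{-1}(\e_n\Z)$.
\end{enumerate}

For the proof we consider all pairs $(Q,w)$, where $Q$ is a $T'$-face and $w$ is a vertex of $Q$.
For any marked refinement, there is exactly one $v(Q,w)\in U_*^d\cap Q$ with $\pi(v(Q,w))=w$, and
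every point of $U_*^d$ is of this form. The pairs for which $Q$ lies in a given $T$-edge are
ordered first by the position of $Q$ and then by that of $w$. This is also the order of the points
$v(Q,w)$.

Our first goal is to find points $e(Q,w)\in\Gamma_T\cap\overline F$ with $h(e(Q,w))=G(w)$, where
$F$ is the $T$-face containing $Q$. We call $F$ \emph{flat} if $G$ is constant on $\overline F$.
In this case, we let all $e(Q,w)$ be one fixed vertex of $F$. If $F$ is not flat, then $\e_n\Z$
cuts $G(\overline F)$ into nondegenerate closed intervals $I_1,\dots,I_l$, listed in increasing
order. By (J1) there is an injective path $\gamma$ in $\Gamma_T\cap\overline F$ from a vertex with
$h=\min I_1$ to a vertex with $h=\max I_l$. Let $\gamma_i$ be the piece of $\gamma$ that ends when
$h$ first reaches $\max I_i$, and that starts at the last earlier time at which $h=\min I_i$.
These pieces follow each other without overlap, and $h\notin\e_n\Z$ on $\gamma_i$ except possibly
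at its endpoints. By (J3) there is a smallest $i=i(Q)$ with $G(\overline Q)\subset I_i$, and we
let $e(Q,w)$ be the first point of $\gamma_{i(Q)}$ at which $h$ equals $G(w)$. If $F$ is an edge,
then $G$ and $i(Q)$ are nondecreasing in the direction of $\gamma$. Consequently,
$(Q,w)\mapsto e(Q,w)$ is nondecreasing on every $T$-edge.

Let $S$ be the grid consisting of $T$ and all coordinates of all $e(Q,w)$. We fix an $r>0$ such
that $3r$ is smaller than $\delta$ and than the length of every gap of $S$. Let $p$ be the
continuous map that equals $s$ on $[s-r,s+r]\cap[0,1]$ for each $s\in S$ and is affine in between.
Then $p\in\M_T$ moves points by at most $r$, maps the $r$-neighborhood of $\Gamma_T$ into
$\Gamma_T$, and maps the $r$-ball around each $e(Q,w)$ to its center. We define
\begin{align*}
O:=\bigl\{x\in X:\dist(x,\Gamma_T)<r/2\,\mbox{ and }\,h(x)\notin\e_n\Z\bigr\}\, .
\end{align*}
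Next we choose distinct points $b(Q,w)\in F$ at distance less than $r$ from $e(Q,w)$, such that
$b$ is strictly increasing on every $T$-edge, and such that for non-flat $F$ all $b(Q,w)$ with the
same $Q$ lie in one component of $O\cap F$. This is clearly possible for flat faces. On a non-flat
edge we take nearby inner points of $\gamma_{i(Q)}$. In a non-flat face of dimension at least $2$
we also first pass to nearby inner points of $\gamma_{i(Q)}$. The part of $\gamma_{i(Q)}$ spanned
by them is a compact subset of $O\cap\overline F$, so a slight contraction towards the center of
$F$ moves it into $O\cap F$. A further small perturbation makes the points distinct.

For each $Q$ we now fix a vertex $w_Q$. Step 2, applied to the open set $X$, gives a
$\theta_1\in\Aut_T$ that maps the center of each $Q$ to $b(Q,w_Q)$. We choose $U$ so fine that
$\diam\theta_1(D)<r/2$ for all $U$-cells $D$. In addition, we place the marked gaps so close to
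the midpoints of the gaps of $T'$ that $\theta_1(v(Q,w))$ lies in the same component of $O\cap F$
as $b(Q,w)$ if $F$ is not flat, and within distance $r$ of $e(Q,w)$ if $F$ is flat. Step 2,
applied to $O$, then gives a $\theta_2\in\Aut_T$ that maps $\theta_1(v(Q,w))$ to $b(Q,w)$ in the
first case and fixes it in the second. We set
\begin{align*}
\tau:=p\circ\theta_2\circ\theta_1\, .
\end{align*}
Then $\tau(v(Q,w))=e(Q,w)$, which gives (a). If $\theta_1(D)$ misses $O$, then $\theta_2$ fixes it
pointwise, and hence $\diam\tau(D)\leq3r\leq\delta$. Otherwise,
$\theta_2(\theta_1(D))\subset\theta_1(D)\cup O$ lies in the $r$-neighborhood of $\Gamma_T$, and
hence $\tau(D)\subset\Gamma_T$. This shows (b). For (c) we fix $x,x'\in D$ and join the points
\begin{align*}
\tau(x),\quad\theta_2(\theta_1(x)),\quad\theta_1(x),\quad\theta_1(x'),\quad
\theta_2(\theta_1(x')),\quad\tau(x')
\end{align*}
of the convex set $C$ in this order. The first, third, and fifth path are segments of diameter at
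most $r$, and the other two are constant or run in $O\cap C$ by Step 2.

\medskip\noindent
\emph{Step 4: The space $H$.}
We recursively define countable compact sets $Z_n\subset[0,1]$ and countable families $\Pairs_n$
of pairs of continuous functions $X\to[0,1]$, starting with $Z_0:=\{0,1\}$. Given $Z_n$, the set
\begin{align*}
Z_n':=\bigl\{t+i(t'-t)/L_n: t,t'\in Z_n,\ i=0,\dots,L_n\bigr\}
\end{align*}
is countable and compact, and therefore nowhere dense. An \emph{$n$-code} is a tuple $(T,y,U,u)$
consisting of a grid $T\subset Z_n$, a marked refinement $U$ of $T'$, and maps $y:T^d\to\D$ and
$u:U^d\to\D$, such that, with $G:=J_{n,T}\,y$,
\begin{align}\label{code}
u=G\circ\pi\ \mbox{ on }U_*^d\qquad\mbox{and}\qquad|u(v)-y(w)|\leq20\e_n
\end{align}
whenever $v\in U^d$ and $w\in T^d$ lie in a common $T$-cell. There are only countably many
$n$-codes. We enumerate them by $j=1,2,\dots$ and treat them one after the other.

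For the $j$-th code we choose, in each gap $(t,t')$ of $T'$, points $t<s_1<s_2<s_3<s_4<t'$, and
call $[s_1,s_2]$ and $[s_3,s_4]$ \emph{slots} of the code. Let $\sigma\in\M_T$ be the piecewise
affine map with
\begin{align*}
(t,s_1,s_2,s_3,s_4,t')\mapsto(t,t,c,c',t',t')\, ,
\end{align*}
where $(c,c')$ is the marked gap. We require that the slots are disjoint from $Z_n'$ and from the
slots of the earlier $n$-codes, that $s_2-t$ and $t'-s_3$ are at most $2^{-j}$, and that
\begin{align}\label{close}
\inorm{G\circ\pi\circ\sigma-G}\leq2^{-j}\e_n\, .
\end{align}
This is possible, since $Z_n'$ is nowhere dense, the finitely many earlier slots have positive
distance from $T'\subset Z_n'$, and $\pi\circ\sigma$ moves the points of $[t,t']$ by at most
$\max\{s_2-t,t'-s_3\}$. Let $T^+$ consist of $T'$ and all points of the slots that $\sigma$ maps
into $U$. Then $T^+$ is a grid, and $\sigma$ maps each $T^+$-cell into a $U$-cell lying in the
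same $T$-cell. We define
\begin{align*}
y^+:=(u\circ\sigma)_{|(T^+)^d}\qquad\mbox{and}\qquad G^+:=J_{n+1,T^+}\,y^+\, .
\end{align*}
By (J1) and \eqref{code} we have $\inorm{G^+-G}\leq20\e_n$. If no coordinate of $x\in X$ lies in a
slot of the code, then $x$ belongs to a $T^+$-cell whose factors are all of the form $[t,s_1]$,
$[s_2,s_3]$, or $[s_4,t']$. The map $\pi\circ\sigma$ sends these affinely onto $\{t\}$, $[t,t']$,
and $\{t'\}$, and \eqref{code} shows $y^+=G\circ\pi\circ\sigma$ at the vertices of this cell. By
(J3) and (J4) we conclude that $G^+(x)=G(\pi(\sigma(x)))$, and hence \eqref{close} gives
\begin{align}\label{offslot}
|G^+(x)-G(x)|\leq2^{-j}\e_n\, .
\end{align}

We also need a few perturbations of $G^+$. Let $N:=|T^+|^d$, and let $\Delta\in(0,1]$ be a lower
bound for the distance between distinct values of $y^+$. We fix an $\eta\in\D$ with
\begin{align}\label{eta}
\max y^++N\eta<1\, ,\qquad(N+1)\eta\leq\Delta\e_n\, ,\qquad N^{N+1}\eta\leq2^{-j}\e_n\, ,
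\end{align}
and set $G^z:=J_{n+1,T^+}(y^++\eta z)$ for each of the $N^N$ maps $z:(T^+)^d\to\{1,\dots,N\}$. By
(J2) we have $\sum_z\inorm{G^z-G^+}\leq2^{-j}\e_n$.

Now let $\Pairs_n$ be the family of all pairs $(G,G^+)$ and $(G^+,G^z)$, indexed by the $n$-codes
and the maps $z$. Moreover, let $Z_{n+1}$ be the union of $Z_n'$ and all the grids $T^+$. This set
is countable, and it is compact because the $j$-th grid lies within distance $2^{-j}$ of $Z_n'$.
Since the $d$ coordinates of a point meet the slots of at most $d$ of the $n$-codes, and
\eqref{offslot} holds for all others, we obtain
\begin{align}\label{sparse}
\sum_{(P,P')\in\Pairs_n}|P'(x)-P(x)|\leq(20d+2)\,\e_n\, ,\qquad x\in X,\ n\geq0\, .
\end{align}
In addition, let $\Pairs_{-1}$ be the finite family of all pairs $(0,J_{0,Z_0}\,y)$ with
$y:Z_0^d\to\D\cap2^{-d-2}\Z$.

For $a\in[0,1]$ we write $\Phi(a):=\mathbf 1_{[0,a]}\in L_2[0,1]$, so that
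$\snorm{\Phi(a')-\Phi(a)}^2=|a'-a|$. Let $W$ be the Hilbert sum of $\R$ and one copy of $L_2[0,1]$
for each member of each $\Pairs_n$. We define $\Psi:X\to W$ by
\begin{align*}
\Psi(x):=\Bigl(1,\ \bigl(2^{n/4}\bigl(\Phi(P'(x))-\Phi(P(x))\bigr)\bigr)_{n\geq-1,\,(P,P')\in\Pairs_n}\Bigr)\, .
\end{align*}
By \eqref{sparse}, $\Psi$ is well-defined and bounded. Consequently,
\begin{align*}
H:=\bigl\{\langle\xi,\Psi(\cdot)\rangle:\xi\in W\bigr\}
\end{align*}
is an RKHS with bounded kernel and $\snorm{\langle\xi,\Psi(\cdot)\rangle}_H\leq\snorm\xi_W$, see
\cite[Thm.~4.21]{StCh08}. Every component of $\Psi$ is continuous, so by truncating $\xi$ we see
that every element of $H$ is a uniform limit of continuous functions. Hence $H\subset C(X)$.

\medskip\noindent
\emph{Step 5: Moves and repairs.}
An \emph{$n$-state} is a pair $(T,h)$ of a grid $T\subset Z_n$ and a continuous
$h:X\to(4\e_n,1-4\e_n)$, such that $h(T^d)\subset\D$ and $h$ varies by at most $18\e_n$ on each
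$T$-cell. Its \emph{interpolant} is $G:=J_{n,T}(h_{|T^d})$. We call a piecewise affine
homeomorphism $\lambda:\R\to\R$ \emph{$n$-small} if $|\lambda-\id|\leq\e_n$ and all its slopes are
at least $1-\e_n$.

Let $(T,h)$ be an $n$-state, $A\subset\R$ be finite, and $\delta>0$. By decreasing $\delta$ we may
assume that $h$ varies by at most $\e_n$ on sets of diameter at most $\delta$. We take $U$ and
$\tau$ from Step 3. By (c), $h\circ\tau$ varies by at most $5\e_n$ on each $U$-cell. Next we
choose an $n$-small $\lambda$ that maps the finite set $A\cup h(\tau(U^d))$ into the dyadic
rationals and fixes its dyadic elements. By (a) and (J3), $\lambda$ fixes the values of
$h\circ\tau$ on $U_*^d$. Since $\tau$ preserves the $T$-cells, it follows that
\begin{align*}
\bigl(T,\ h_{|T^d},\ U,\ (\lambda\circ h\circ\tau)_{|U^d}\bigr)
\end{align*}
is an $n$-code. With the objects attached to this code in Step 4, we set
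\begin{align*}
h^+:=\lambda\circ h\circ\tau\circ\sigma\, .
\end{align*}
This function takes values in $(3\e_n,1-3\e_n)$, equals $y^+$ on $(T^+)^d$, and varies by at most
$7\e_n$ on each $T^+$-cell. Thus $(T^+,h^+)$ is an $(n+1)$-state with interpolant $G^+$. We say
that it arises by a \emph{move} with parameters $A$ and $\delta$. Note that
$\tau\circ\sigma\in\M_T$ satisfies (b) and (c) for all $T^+$-cells $D$.

Now let $\tilde h\in C(X)$ satisfy $\inorm{\tilde h-h^+}\leq\eta/2$, with $\eta$ from \eqref{eta}.
For each value $a$ of $y^+$ we list, in increasing order, the distinct values that $\tilde h$
takes on $\{v\in(T^+)^d:y^+(v)=a\}$, and map the $i$-th of them to $a+i\eta$. We extend this
assignment to a map $\tilde\lambda:\R\to\R$ by affine interpolation, with slope $1$ on the two
unbounded intervals. Within a list the slopes are at least $1$, between two lists they are at
least $(\Delta-N\eta)/(\Delta+\eta)\geq1-\e_n$, and $|\tilde\lambda-\id|\leq(N+1/2)\eta$. Hence
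$\tilde\lambda$ is $n$-small and $\inorm{\tilde\lambda\circ\tilde h-h^+}\leq\e_n$. Consequently,
$(T^+,\tilde\lambda\circ\tilde h)$ is again an $(n+1)$-state, and its interpolant is one of the
functions $G^z$. We say that it arises by a \emph{repair} of $\tilde h$.

\medskip\noindent
\emph{Step 6: Homeomorphisms with small cells.}
Let $(T,h)$ be an $n$-state and $\delta>0$. \emph{We claim that finitely many moves followed by
one repair lead to a state $(\tilde T,\Lambda\circ h\circ\chi)$, where $\Lambda$ is the
composition of the small maps used, $\chi\in\Aut_T$, and $\diam\chi(D)\leq6\delta$ for all
$\tilde T$-cells $D$.}

To this end, we fix a finite set $E$ with $T^d\subset E\subset\Gamma_T$ that cuts the $T$-edges
into pieces of length at most $\delta$, and write $A:=h(E)$. Then every path in $\Gamma_T$ that
misses $h^{-1}(A)$ has diameter at most $\delta$. We make a first move with parameters $A$ and
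$\delta$. Its map $\lambda$ turns $A$ into a set $A'$ of dyadic rationals. In all further moves we
use the set $A'$, which therefore stays fixed. We continue until we have reached an $l$-state
$(T_l,h_l)$ with $l>n$ and $A'\subset\e_l\Z$. It is of the form $h_l=\Lambda'\circ h\circ\rho$ with
$\Lambda'(A)=A'$ and $\rho\in\M_T$. The later moves preserve the cells produced by the first move,
and hence (b) shows that every $T_l$-cell $C$ satisfies
\begin{align}\label{dichotomy}
\diam\rho(C)\leq\delta\qquad\mbox{or}\qquad\rho(C)\subset\Gamma_T\, .
\end{align}
We now make one last move, with a parameter $\delta'$ so small that $\rho$ maps sets of diameter
at most $\delta'$ to sets of diameter at most $\delta$. Let $\tau,\sigma$ be its maps, $\tilde T$
be the resulting grid, and $\tilde\rho:=\rho\circ\tau\circ\sigma\in\M_T$. We consider a
$\tilde T$-cell $D$ and the $T_l$-cell $C\supset D$. In the first case of \eqref{dichotomy} we
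have $\diam\tilde\rho(D)\leq\delta$. In the second case, $\rho$ maps every path in $C$ that misses
$h_l^{-1}(\e_l\Z)$ to a path in $\Gamma_T$ that misses $h^{-1}(A)$. Thus each of the five paths in
(c) is mapped to a path of diameter at most $\delta$. In both cases we obtain
$\diam\tilde\rho(D)\leq5\delta$.

The current state is $(\tilde T,\Lambda''\circ h\circ\tilde\rho)$, where $\Lambda''$ is the
composition of the small maps used so far. By the definition of $\M_T$, there is a
$\chi\in\Aut_T$ so close to $\tilde\rho$ that $\diam\chi(D)\leq6\delta$ for all $\tilde T$-cells
and that $\tilde h:=\Lambda''\circ h\circ\chi$ can be repaired. This proves the claim.

\medskip\noindent
\emph{Step 7: Passing to the limit.}
By homogeneity it suffices to consider an $f\in C(X)$ with $\inorm f\leq1$. The set
$\{-1,1\}\cup f(Z_0^d)$ has at most $2^{d+1}$ elements. We map them, in increasing order, to
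$\frac14,\frac14+2^{-d-2},\frac14+2\cdot2^{-d-2},\dots$ and extend this to a piecewise affine
homeomorphism $\Lambda_0$ of $\R$ with slopes at least $2^{-d-3}$. Then $\Lambda_0\circ f$ takes
values in $[\frac14,\frac34]$, so that $(Z_0,\Lambda_0\circ f)$ is a $0$-state.

Starting with $S_0:=Z_0$ and $\varphi_0:=\id$, repeated use of Step 6 gives $n_\nu$-states
$(S_\nu,\Lambda_\nu\circ f\circ\varphi_\nu)$ with $0=n_0<n_1<\dots$ and
\begin{align*}
\varphi_{\nu+1}=\varphi_\nu\circ\chi_\nu\, ,\qquad\chi_\nu\in\Aut_{S_\nu}\, .
\end{align*}
Since $\varphi_\nu$ is uniformly continuous, we can choose $\delta$ each time such that
$\varphi_{\nu+1}$ maps all $S_{\nu+1}$-cells to sets of diameter at most $2^{-\nu-1}$. For every
$S_\nu$-cell $D$ and all $\mu\geq\nu$ we have $\varphi_\mu(D)=\varphi_\nu(D)$. Hence
$(\varphi_\nu)$ converges uniformly to a continuous map $\varphi$ with
$\varphi(D)\subset\varphi_\nu(D)$, and $\varphi$ maps every closed face of the cube, including $X$,
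onto itself. Each move at least halves all gaps, so two distinct points lie in disjoint
$S_\nu$-cells for large $\nu$. These cells have disjoint images under $\varphi_\nu$, and therefore
$\varphi$ is injective. Thus $\varphi$ is a homeomorphism.

For each $n$ we have used at most two $n$-small maps. Consequently, the inverses
$\kappa_\nu:=\Lambda_\nu^{-1}$ have Lipschitz constants at most
$2^{d+3}\prod_{n\geq0}(1-\e_n)^{-2}\leq2^{d+4}$, and since $\sum_n\e_n<\infty$, they converge
uniformly to a $2^{d+4}$-Lipschitz function $\kappa$. By (J1), the interpolant $G_\nu$ of the
$\nu$-th state differs from $\Lambda_\nu\circ f\circ\varphi_\nu$ by at most $18\e_{n_\nu}$, and
hence
\begin{align}\label{limit}
\kappa\circ G_\nu\to f\circ\varphi\qquad\mbox{uniformly.}
\end{align}
In particular, $|\kappa(0)|\leq1+2^{d+4}$.

Let $P_0:=0$, and let $P_1,P_2,\dots$ be the interpolants of all states that occurred in the
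construction, in their order of appearance. By Step 5 and the choice of $\Lambda_0$, each pair
$(P_i,P_{i+1})$ is a member of some $\Pairs_n$. Each $\Pairs_n$ contributes at most two members,
namely one for a move and one for a repair. Let $\xi\in W$ have first component $\kappa(0)$,
component $2^{-n/4}\kappa'_{|[0,1]}$ at each of these members of $\Pairs_n$, and all other
components zero. Then $\snorm\xi_W\leq K$ for a constant $K$ depending only on $d$. Since
$\langle\kappa',\Phi(a')-\Phi(a)\rangle=\kappa(a')-\kappa(a)$, and $(G_\nu)$ is a subsequence of
$(P_i)$, we conclude from \eqref{limit} that
\begin{align*}
\langle\xi,\Psi(x)\rangle
=\kappa(0)+\sum_{i\geq0}\bigl(\kappa(P_{i+1}(x))-\kappa(P_i(x))\bigr)
=f(\varphi(x))
\end{align*}
for all $x\in X$. In other words, $f\circ\varphi\in H$ and $\snorm{f\circ\varphi}_H\leq K$.
\end{proof}

We close by showing that three natural improvements of Theorem \ref{main} are impossible. As in
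\cite{Steinwart20}, the kernel in the first two parts need not be bounded or measurable. Part i)
contains the theorem of \cite{Steinwart20} for cubes, and it shows that Theorem \ref{main} has no
analogue for complex-valued functions. The corresponding statements for the Wiener algebra and for
$W_2^{1/2}$ are due to Kahane and Katznelson \cite{KaKa81} and to Lebedev, see \cite{Lebedev15}.

\begin{theorem}\label{sharp}
Let $H$ be an arbitrary RKHS on $X=[0,1]^d$ with kernel $k$.
\begin{enumerate}
\item[i)] There are $f_1,f_2\in C(X)$ such that no homeomorphism $\varphi:X\to X$ satisfies both
$f_1\circ\varphi\in H$ and $f_2\circ\varphi\in H$.
\item[ii)] Let $\mathcal K$ be a set of homeomorphisms of $X$ that is $\sigma$-compact in the
uniform topology, for example the set of all $\varphi$ for which $\varphi$ and $\varphi^{-1}$ are
H\"older continuous. Then there is an $f\in C(X)$ with $f\circ\varphi\notin H$ for all
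$\varphi\in\mathcal K$.
\item[iii)] If $k$ is continuous, then there is an $f\in C(X)$ with $f\circ\varphi\notin H$ for
all homeomorphisms $\varphi:X\to X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Following \cite{Steinwart20}, we consider the sets $X_m:=\{x\in X:k(x,x)\leq m\}$. By Baire's
theorem there are an $m$ and a nondegenerate closed cube $B\subset X$ in which $X_m\cap B$ is
dense. For $g\in H\cap C(X)$ we then have $\sup_B|g|\leq\sqrt m\,\snorm g_H$. Hence all functions
in the closure of $H\cap C(X)$ in $H$ have continuous restrictions to $B$. By weak compactness,
every $H$-bounded sequence in $H\cap C(X)$ thus has a subsequence that converges pointwise on $B$
to a continuous function.

Let us assume that one of the three assertions fails. We set $q:=2$ in case i) and $q:=1$
otherwise, equip $\R^q$ with the maximum norm, and write $\varphi^1$ for the first coordinate of
$\varphi$. In case ii), let $\mathcal K$ be the increasing union of the compact sets
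$\mathcal K_N$. For $a,b\in B\cap\Q^d$ and $N\in\N$, let $E(a,b,N)$ be the set of all
$u\in C([0,1],\R^q)$ for which there is a homeomorphism $\varphi$, with $\varphi\in\mathcal K_N$
in case ii), such that the components of $g:=u\circ\varphi^1$ lie in $H$ with norm at most $N$,
and $|g(a)-g(b)|\geq1/N$.

Since $\varphi^1(B)$ is always a nondegenerate interval, our assumption, applied to
$x\mapsto u(x_1)$, shows that these countably many sets cover all $u$ that are constant on no
interval. Such $u$ form a comeagre set, and hence some $E(a,b,N)$ is dense in an open ball, say
with center $u_0$ and radius $r$. Consequently, for every sequence $(v_j)$ in this ball there are
homeomorphisms $\varphi_j$ and functions $g_j$ as in the definition of $E(a,b,N)$ with
\begin{align}\label{approx}
\inorm{v_j\circ\varphi_j^1-g_j}\to0\, .
\end{align}
After passing to a subsequence, $(g_j)$ converges pointwise on $B$ to a continuous
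$g:B\to\R^q$ with $|g(a)-g(b)|\geq1/N$. In each case we now choose $(v_j)$ so as to obtain a
contradiction.

\emph{i).} We fix a $0<\delta<\min\{1/N,r/4\}$. Let $\Sigma$ be the closure of
\begin{align*}
\bigl\{\bigl(\tfrac\delta2\,t,\ \tfrac\delta4\sin(\pi/t)\bigr):0<|t|\leq1\bigr\}\, ,
\end{align*}
where $\pi$ now has its usual meaning. This two-sided sine curve is connected and contains
$(\pm\delta/2,0)$, but no path in it can leave the bar $\{0\}\times[-\delta/4,\delta/4]$. We
replace every edge of the square lattice $\delta\Z^2$ by a congruent copy of $\Sigma$ with the
same endpoints, and denote the resulting closed set by $Y$. Near each bar, $Y$ coincides with a
single copy of $\Sigma$, and the perpendicular bisectors of the lattice edges meet $Y$ only in
bars. Hence a path in $Y$ either stays in a bar or misses all these lines, so that its diameter is
at most $\delta$.

Now we divide $[0,1]$ into intervals on which $u_0$ varies by less than $\delta/2$, round the
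values of $u_0$ at the division points to the lattice, and join consecutive rounded values by at
most two lattice edges. Since the open $\delta/j$-neighborhood of $\Sigma$ is path connected, we
can replace each of these edges by a path in the $\delta/j$-neighborhood of the corresponding copy
of $\Sigma$. This gives a $v_j$ with $\inorm{v_j-u_0}\leq4\delta$ whose image lies within distance
$\delta/j$ of $Y$. By \eqref{approx} we find $g(B)\subset Y$. The restriction of $g$ to the
segment $[a,b]$ is thus a path in $Y$ of diameter at least $1/N>\delta$, which is impossible.

\emph{ii).} Let $v$ be a step function with $\inorm{v-u_0}<r/2$ and with finite set of jumps $S$.
For large $j$ there is a continuous $v_j$ in our ball that equals $v$ outside the
$1/j$-neighborhood of $S$. Since $\mathcal K_N$ is compact, we may assume that $(\varphi_j)$
converges uniformly to a homeomorphism $\varphi$. Then \eqref{approx} gives
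$g(x)=v(\varphi^1(x))$ for all $x\in B$ with $\varphi^1(x)\notin S$, and these points are dense in
$B$. The continuous function $g$ thus takes only finitely many values, so it is constant, in
contradiction to $g(a)\neq g(b)$.

\emph{iii).} We fix a $0<\eta<\min\{r,1/(4N)\}$ and set $v_j(t):=u_0(t)+\eta\sin(jt)$. By
\eqref{approx} we have $\liminf_j|u_0(\varphi_j^1(a))-u_0(\varphi_j^1(b))|\geq1/(2N)$, and hence
$\liminf_j|\varphi_j^1(a)-\varphi_j^1(b)|>0$. Along the segment $[a,b]$, the function
$\varphi_j^1$ therefore passes through a number of extremal points of $t\mapsto\sin(jt)$ that
tends to infinity. Considering the first passages, we find $x_j,x_j'\in[a,b]$ with
$x_j-x_j'\to0$ that are mapped to two neighboring extremal points. Now \eqref{approx} gives
$|g_j(x_j)-g_j(x_j')|\to2\eta$, whereas the continuity of $k$ implies
\begin{align*}
|g_j(x_j)-g_j(x_j')|\leq N\,\snorm{k(\cdot,x_j)-k(\cdot,x_j')}_H\to0\, .
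\end{align*}
This is the desired contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aronszajn50}
N.~Aronszajn.
Theory of reproducing kernels.
\emph{Trans. Amer. Math. Soc.}, 68:337--404, 1950.

\bibitem{KaKa81}
J.-P. Kahane and Y.~Katznelson.
Hom\'eomorphismes du cercle et s\'eries de Fourier absolument convergentes.
\emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 292:271--273, 1981.

\bibitem{KaKa83}
J.-P. Kahane and Y.~Katznelson.
S\'eries de Fourier des fonctions born\'ees.
In \emph{Studies in Pure Mathematics}, pages 395--413. Birkh\"auser, Basel, 1983.

\bibitem{KeBr26}
E.~Ketabati Augustinsson and R.~A. Bridges.
No-regret Bayesian optimization with finite-library input-warped kernels.
arXiv:2609.02993, 2026.

\bibitem{KoOl23}
G.~Kozma and A.~Olevski\u{\i}.
Homeomorphisms and Fourier expansion.
arXiv:2306.17325, 2023.

\bibitem{Lebedev15}
V.~Lebedev.
The Bohr--P\'al theorem and the Sobolev space $W_2^{1/2}$.
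\emph{Studia Math.}, 231:73--81, 2015.

\bibitem{LeOl18}
V.~Lebedev and A.~Olevski\u{\i}.
Homeomorphic changes of variable and Fourier multipliers.
arXiv:1803.02177, 2018.

\bibitem{Olevskii81}
A.~M. Olevski\u{\i}.
Change of variable and absolute convergence of Fourier series.
\emph{Soviet Math. Dokl.}, 23:76--79, 1981.

\bibitem{Saakyan79}
A.~A. Saakyan.
Integral moduli of smoothness and the Fourier coefficients of the composition of functions.
\emph{Mat. Sb.}, 110(152):597--608, 1979.

\bibitem{ScSt23}
M.~Sch\"olpple and I.~Steinwart.
Which spaces can be embedded in reproducing kernel Hilbert spaces?
arXiv:2312.14711, 2023.

\bibitem{SnSwZeAd14}
J.~Snoek, K.~Swersky, R.~Zemel, and R.~P. Adams.
Input warping for Bayesian optimization of non-stationary functions.
In \emph{Proceedings of the 31st International Conference on Machine Learning}, 2014.

\bibitem{Steinwart20}
I.~Steinwart.
Reproducing kernel Hilbert spaces cannot contain all continuous functions on a compact metric space.
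arXiv:2002.03171, 2020.

\bibitem{StCh08}
I.~Steinwart and A.~Christmann.
\emph{Support Vector Machines}.
Springer, New York, 2008.

\end{thebibliography}

\end{document}
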